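# Existence of Inductive Satisfiability Certificates over the Integers Is $\Sigma^0_4$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratschan, Nugraha, Janota and Dančo recently proposed to certify satisfiability of universally quantified formulas with uninterpreted functions by induction over the quantifier instances. We determine how far this can be automated in linear integer arithmetic. Although certificates may use arbitrary well-orders, their existence is an arithmetical property: it is $\Sigma^0_4$-complete. Moreover, every set of satisfiable formulas that contains the certified ones is $\Sigma^0_4$-hard. For certificates that a program can evaluate, both statements hold with $\Sigma^0_3$. Every certified formula has a model computable from the halting problem, and there is a certified formula all of whose models compute the halting problem. The lower bounds hold once the fragment of the original algorithm is extended by either a second quantified variable or non-uniform coefficients.

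## 1 Introduction

An SMT solver that answers "satisfiable" on a quantified formula needs a reason to believe that infinitely many constraints hold together. The *satisfiability certificates* of Ratschan et al. [1] provide such a reason. A certificate well-orders the quantifier instances so that each can be satisfied by choosing function values that no earlier instance mentions.

This notion is much more general than the algorithms built on it. The algorithm of [1] handles unary functions and one quantified variable, whose coefficient must be the same in all arguments of a given function. A revised version [2] lifts these restrictions, but asks the user for a well-order and a case distinction, both written in linear arithmetic. It is natural to ask whether a better algorithm could handle every formula that has a certificate, perhaps by using richer orders or stronger forms of induction.

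We show that this is impossible and measure the gap exactly. For linear integer arithmetic with uninterpreted functions (UFLIA), we

- characterize the existence of a certificate in terms of finite sets of instances, which places it in $\Sigma^0_4$,
- reduce every $\Sigma^0_4$ set to formulas that either have a certificate or are unsatisfiable, so that the lower bound applies to every sound extension of the method,
- prove the corresponding results at level $\Sigma^0_3$ for certificates that a program can evaluate, and
- show that the halting problem always suffices, and is sometimes necessary, for computing a model of a certified formula.

The lower bounds hold in three small classes of formulas, described in Section 3. We do not claim them for the restricted fragment of [1] itself.

## 2 Related Work

*Undecidability of UFLIA.* Presburger arithmetic with one uninterpreted unary predicate is undecidable [6], and validity is $\Pi^1_1$-complete [9]. Horbach et al. [10] prove undecidability for the universal fragment and $\Sigma^1_1$-completeness of satisfiability with one quantifier alternation. These results concern arbitrary satisfiable formulas, whereas even trivially satisfiable formulas may lack a certificate (Example 1). The termination analysis in [2] concerns one particular algorithm. To our knowledge, the complexity of certificate existence has not been determined before.

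*Recurrence equations.* Karp et al. [12] study whether a system of uniform recurrences can be evaluated in some order. The question is undecidable for conditional systems, by a result of Joinnault, and for parameterized affine systems [17]. In that setting, each equation has a prescribed left-hand side. A certificate must also choose what to solve for, and our reduction exploits this choice.

*Orderings of infinite structures.* Certificates resemble the well-orders that define the coloring number of a graph [7], whose logical strength was studied by Jura [11]. Our finite criterion is analogous to Pontryagin's criterion for freeness of countable abelian groups [8]. Infinite divisibility, which we use to force unsatisfiability, is a familiar device in hardness proofs for such groups (see, e.g., [16]).

*Machine encodings.* The encoding of counters by prime exponents is due to Minsky [15], and its formulation by maps that are linear on residue classes is due to Conway [5]. Kurtz and Simon [13] use it to prove $\Pi^0_2$-completeness of a generalized Collatz problem. We keep different runs apart by recording transitions, in the spirit of Bennett [3].

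## 3 Problem Statement

As in [1], we consider UFLIA formulas

$$\phi \;=\; F\wedge\forall \bar x.\;Q,$$

where $F$ and $Q$ are quantifier-free and applications of uninterpreted functions of positive arity are not nested. Arguments may contain uninterpreted constants. All formulas are interpreted over the standard integers.

We ask how hard it is to recognize that $\phi$ has a certificate, and how hard it then is to compute a model. Our upper bounds hold for all such formulas. Our lower bounds hold in each of the following classes, in which there is a single uninterpreted constant $c$ and $F$ is just $c=c$.

- $\mathcal K_1$: There is one quantified variable and one unary function symbol.
- $\mathcal K_2$: There are two quantified variables $x,y$ and two unary function symbols. These occur only in terms $f(y)$ and $g(x+b)$ with $b\in\mathbb Z$.
- $\mathcal K_3$: There are two quantified variables and one binary function symbol. The formula $Q$ is a conjunction of linear equations, and the variables occur only inside arguments.

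Of the restrictions imposed by the algorithm of [1], the class $\mathcal K_1$ violates only uniformity of coefficients, and $\mathcal K_2$ violates only the bound on the number of variables. The class $\mathcal K_3$ shows that guards and case distinctions are not needed.

## 4 Notation and Terminology

A *cell* is an uninterpreted constant or an expression $f(\bar n)$ with integer arguments. A *base* for $\phi$ is an assignment $I$ of integers to finitely many cells, including all constants of $\phi$, such that every interpretation extending $I$ satisfies $F$. It plays the role of the pre-satisfiability certificate of [1].

Fix a base $I$ and let $k=|\bar x|\geq1$. We call $z\in\mathbb Z^k$ an *instance* and write $Q[z]$ for the corresponding ground formula. Let $\Gamma_z$ be the set of cells that are denoted by a subterm of $Q[z]$ and not assigned by $I$. This includes cells that appear under a false guard. For a set $A$ of instances, put $\Gamma(A)=\bigcup_{z\in A}\Gamma_z$.

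A set $X\subseteq\Gamma_z$ is *sufficient* for $z$ if, for all values of the cells in $\Gamma_z\setminus X$, some values of the cells in $X$ make $Q[z]$ true under $I$. If $X$ is sufficient and $X\subseteq Y\subseteq\Gamma_z$, then $Y$ is sufficient. Both sufficiency and being a base are decidable, since linear integer arithmetic (LIA) is decidable.

**Definition 1 (Certificate [1]).** A *certificate* for $\phi$ consists of a base $I$, a well-order $\prec$ on $\mathbb Z^k$, and a sufficient set $X_z$ for each instance $z$, such that $X_z\cap\Gamma_{z'}=\emptyset$ whenever $z'\prec z$.

The definitions in [1] and [2] differ slightly in which finite assignments may serve as a base. This does not affect our results. The upper bounds work for any decidable choice, and the certificates in the lower bounds have bases that assign only $c$.

The sets $X_z$ of a certificate are pairwise disjoint. The *owner* of a cell $u$ is the instance $z$ with $u\in X_z$, or $\bot$ if there is none.

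**Definition 2 (Effective and Definable Certificates).** A certificate is *effective* if the map $z\mapsto X_z$ and the owner function are computable. It is *definable* if $\prec$ is definable in LIA and, for each term of $Q$, so is the set of $z$ at which that term denotes a cell of $X_z$.

The evaluation procedure $val$ of [1] needs the two functions of an effective certificate, together with values for $X_z$, which can be found by search. Definable certificates are effective, and the certificates produced by the algorithms of [1,2] are definable. We write

$$\mathrm{DEF}\subseteq\mathrm{EFF}\subseteq\mathrm{CERT}\subseteq\mathrm{SAT}$$

for the sets of formulas that have, respectively, a definable certificate, an effective certificate, a certificate, and a model. The last inclusion is the soundness theorem of [1].

**Example 1.** The satisfiable formula $\forall x.\,f(x)=0\wedge f(x+1)=0$ has no certificate. For all large $z$, both $X_z$ and $X_{z+1}$ would have to contain $f(z+1)$.

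We write $v_p(y)$ for the exponent of the prime $p$ in a non-zero integer $y$. We write $\emptyset'$ for the halting problem, and "c.e." for computably enumerable. Hardness refers to many-one reductions.

A *counter machine* has finitely many states and counters. Each state is accepting, is rejecting, or carries one instruction. An instruction either increments a counter, or tests a counter and decrements it if it is positive. These give one and two *transitions*, respectively. An input $(j,n)\in\mathbb N^2$ is placed in the first two counters, and the others start at zero. A machine is *always halting* if it stops from every configuration, reachable or not.

We use the following standard facts.

- **(F1)** For every $\Pi^0_3$ predicate $V$ there is a uniformly c.e. family of sets $W_e\subseteq\mathbb N$ such that $V(e)$ holds iff $\mathbb N\setminus W_e$ is infinite. This is the $\Sigma^0_3$-completeness of cofiniteness [18, Ch. IV].
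- **(F2)** From an index of a c.e. subset of $\mathbb N^2$ one can compute a counter machine accepting it [15].
- **(F3)** From a primitive recursive definition of a subset of $\mathbb N^2$ one can compute an always halting machine accepting it. To see this, compile a LOOP program [14] so that each loop decrements a counter that its body does not change. Induction on the nesting depth gives termination from every configuration.
- **(F4)** It is decidable whether an LIA-definable linear order is a well-order (see, e.g., [4]).

## 5 Upper Bounds

Definition 1 quantifies over well-orders and over infinite families of sets. We replace both by quantification over finite objects. The first step is that transfinite orders never certify additional formulas.

**Lemma 1 (Order Type $\omega$).** In any certificate, the well-order can be replaced by an enumeration $z_0,z_1,\dots$ of $\mathbb Z^k$, keeping the base and the sets $X_z$. If the certificate is effective, the enumeration can be chosen computable.

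*Proof.* Call $z'$ a *parent* of $z$ if $z'\neq z$ and $z'$ owns a cell of $\Gamma_z$. Then $z'\prec z$, and $z$ has at most $|\Gamma_z|$ parents. By induction along $\prec$, every instance has finitely many ancestors.

Run through $\mathbb Z^k$ in some computable order. For each $z$, append those among $z$ and its ancestors that are not yet listed, parents first. Every instance is then listed after all its parents. So if $z'$ is listed before $z$, then $z$ is not a parent of $z'$, which means $X_z\cap\Gamma_{z'}=\emptyset$. For an effective certificate, the finite set of parents of an instance is computable, and hence so is the list. ∎

**Definition 3 (Admissible Sequence, Closed Set).** Fix a base and a finite set $A$ of instances. A finite or infinite sequence $z_0,z_1,\dots$ of distinct instances outside $A$ is *admissible over $A$* if, for every $i$, the *fresh set*

$$\Gamma_{z_i}\setminus\Gamma(A\cup\{z_0,\dots,z_{i-1}\})$$

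is sufficient for $z_i$. The set $A$ is *closed* if, for every finite $B\supseteq A$, some listing of $B\setminus A$ is admissible over $A$.

**Theorem 1 (Finite Criterion).** For a base $I$, the following are equivalent.

1. $I$ extends to a certificate.
2. Some enumeration of $\mathbb Z^k$ is admissible over $\emptyset$.
3. The empty set is closed, and every finite set of instances is contained in a finite closed set.

Moreover, $I$ extends to an effective certificate iff the enumeration in (2) can be chosen computable.

*Proof.* (1)⇒(2). In the enumeration of Lemma 1, the fresh set of $z$ contains $X_z$ and is therefore sufficient.

(2)⇒(1). Let $X_z$ be the fresh set of $z$. The owner of a cell $u$ is the first $z_i$ with $u\in\Gamma_{z_i}$, and whether such an instance exists is an LIA sentence. So a computable enumeration gives an effective certificate. With Lemma 1, this also proves the last claim.

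(2)⇒(3). Let $A$ be a finite initial segment of the enumeration, possibly empty, and let $B\supseteq A$ be finite. List $B\setminus A$ in the order of the enumeration. Omitting instances can only enlarge fresh sets, so this listing is admissible over $A$. Thus every finite initial segment is closed.

(3)⇒(2). Choose finite closed sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$ with $A_i\supseteq[-i,i]^k$ for $i\geq1$. For each $i$, choose a listing of $A_{i+1}\setminus A_i$ that is admissible over $A_i$, and concatenate these listings. ∎

**Example 2.** Consider $\forall x.\,g(x)=3g(x+1)+1$ with the empty base. The empty set is closed: list any finite set in decreasing order and solve for $g(z)$. No finite set $A\neq\emptyset$ is closed, because the only fresh cell of the instance $\max A+1$ has coefficient $3$. In fact the formula is unsatisfiable. It implies $2g(x)+1=3(2g(x+1)+1)$, so the odd number $2g(0)+1$ would be divisible by every power of $3$.

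**Theorem 2 (Upper Bounds).** $\mathrm{CERT}$ is in $\Sigma^0_4$, $\mathrm{EFF}$ is in $\Sigma^0_3$, and $\mathrm{DEF}$ is c.e. Every formula in $\mathrm{CERT}$ has a model computable from $\emptyset'$.

*Proof.* Admissibility of a finite sequence is decidable, so closedness is $\Pi^0_1$. Condition (3) of Theorem 1 is therefore $\Pi^0_3$, and quantifying over the base gives $\Sigma^0_4$.

A formula is in $\mathrm{EFF}$ iff there are a base and a program that computes an admissible enumeration. Totality, bijectivity and admissibility together form a $\Pi^0_2$ condition, which gives $\Sigma^0_3$.

For $\mathrm{DEF}$, enumerate bases and candidate LIA definitions. Linearity of the order, disjointness and sufficiency are LIA sentences. For sufficiency, one distinguishes the finitely many ways in which terms can denote the same cell or a cell of the base. Well-foundedness is decidable by (F4).

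Finally, fix the base of a certificate. The oracle $\emptyset'$ decides closedness, so it computes the sets $A_i$ in the proof of Theorem 1, and hence an admissible enumeration. Follow this enumeration, searching at each step for values of the fresh cells that satisfy the instance. Assign $0$ to the decidable set of cells that lie neither in the base nor in any $\Gamma_z$. The result is a model. ∎

## 6 Lower Bounds

The construction starts from Example 2. To each equation of an infinite divisibility chain we add a term that is forced to be zero if a certain computation accepts, and is free otherwise. The chain can then be solved by induction if infinitely many of these computations do not accept, and it is unsatisfiable if only finitely many do not. This is a $\Pi^0_3$ condition. The constant $c$ supplies the fourth quantifier.

We carry this out for systems of linear equations and then translate to formulas.

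**Definition 4 (System, Elimination Order).** A *system* is a finite non-empty list of schemes $E_0,\dots,E_{s-1}$ of the form

$$E_i(n):\qquad\sum_{t\in E_i}\alpha_t\,f_t(a_tn+b_t+d_tc)=\beta_i .$$

Here $t$ ranges over a non-empty finite set of terms, the $f_t$ are unary symbols that need not be distinct, all coefficients are integers, and $a_t\neq0$. The *equations* of the system are the $E_i(n)$, indexed by $i<s$ and $n\in\mathbb Z$. A *solution* consists of a value of $c$ and integer functions that satisfy all equations.

For a fixed value of $c$, an *elimination order* is a well-order of the equations together with a cell for each equation, its *pivot*. The pivot must be denoted by exactly one term of the equation, this term must have coefficient $\alpha_t=\pm1$, and the pivot must occur in no earlier equation.

We will also state equations for all $y$ in a union of residue classes modulo some $N$. Substituting $y=Nn+r$, once for each class, turns these into finitely many schemes.

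**Lemma 2 (Translation).** Let $\mathcal K\in\{\mathcal K_1,\mathcal K_2,\mathcal K_3\}$. From a system $S$ one can compute a formula $\phi\in\mathcal K$ with the following properties.

1. Every model of $\phi$ computes a solution of $S$.
2. If $S$ has an elimination order for some value of $c$, then $\phi$ has a certificate whose base assigns only $c$. If the map from equations to pivots is computable, this certificate is effective.

The proof is in the appendix. The next lemma provides the terms that are either forced or free.

**Lemma 3 (Machine System).** From a counter machine $M$ and $\delta\in\{0,1\}$ one can compute an integer $P>1$ coprime to $10$ and a system $S^\delta_M$ that does not involve $c$ and has a distinguished symbol $f$, with the following properties. For $\gcd(x,P)=1$, call $f(x)$ an *input cell*, and call it *accepted* if $M$ accepts $(v_2(x),v_5(x))$.

1. In every solution, an accepted input cell has value $\delta N$, where $N$ is the number of steps of the accepting run.
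2. The system has an elimination order that consists of an *early part* followed by a *late part*. Every input cell occurring in the early part is accepted, and no input cell is a pivot in the late part. If $M$ is always halting, the pivots are computable.

*Proof.* Assign the primes $2$ and $5$ to the first two counters. Assign distinct primes greater than $5$ to the other counters and to the transitions, writing $\pi_\tau$ for the prime of transition $\tau$. Let $P$ be $3$ times the product of all assigned primes greater than $5$. If $\tau$ acts on the counter with prime $p$, its multiplier $\mu_\tau$ is $\pi_\tau p$ for an increment, $\pi_\tau/p$ for a decrement, and $\pi_\tau$ for a test that finds zero.

A *node* is a pair $(q,y)$ of a state and an integer not divisible by $3$. It represents the configuration with state $q$ and counter values $v_p(y)$. If $M$ takes transition $\tau$ from this configuration to state $q'$, the *successor* of the node is $(q',\mu_\tau y)$. The system has a symbol $f_q$ for each state, and the equations

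$$f_q(y)=f_{q'}(\mu_\tau y)+\delta\quad\text{for each node with a successor},$$
$$f_q(y)=0\quad\text{for each node with an accepting state}.$$

The transition depends only on $q$ and on whether $p\mid y$, so these form finitely many schemes. (We may assume that $M$ has an accepting state.) Let $f=f_{q_0}$ for the initial state $q_0$. If $\gcd(x,P)=1$, the *input node* $(q_0,x)$ represents the initial configuration for $(v_2(x),v_5(x))$. Following the run gives (1).

For (2), join every node to its successor. The *clock* $\sum_\tau v_{\pi_\tau}(y)$ increases by one along each edge, so there is no directed cycle. As every node has at most one successor, the graph is a forest. For the same reason, if a tree has a node without successor, all edges of the tree point towards that node. The rational number

$$y\prod_\tau\mu_\tau^{-v_{\pi_\tau}(y)}$$

does not change along edges, and it equals $x$ at the input node $(q_0,x)$. Hence each tree contains at most one input node.

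If a tree has an accepting node, root it there and put its equations into the early part. An input node of such a tree is accepted. Put the equations of every other tree into the late part, and root that tree at its input node if it has one. Otherwise root it at its first node in a fixed computable enumeration.

The pivot of an edge equation is the cell of the endpoint farther from the root. The pivot of $f_q(y)=0$ is $f_q(y)$. Order each part by the distance of the pivot from its root, breaking ties by a fixed enumeration. Apart from its own equation, a pivot occurs only in equations of the same tree whose pivots are farther from the root. So this is an elimination order. In the late part, input nodes are roots, and roots are not pivots.

If $M$ is always halting, running it from any node finds the unique node of that tree without a successor. The clock of this node bounds the length of all paths leading to it, and each node has at most one predecessor per transition. So the tree is finite and can be computed by backward search. This determines its root and its pivots. ∎

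We now attach the divisibility chains. For a machine $M$, put

$$R_j=\{n\in\mathbb N\mid M\text{ does not accept }(j,n)\}.$$

**Lemma 4 (Chain System).** From a counter machine $M$ one can compute a system $S$ with the following properties.

1. If $R_j$ is infinite for all odd $j$ and for all sufficiently large even $j$, then $S$ has an elimination order for some value of $c$. If $M$ is also always halting, the pivots are computable.
2. If $R_j$ is finite for all even $j$, then $S$ has no solution.

*Proof.* Let $M'$ be an always halting machine that accepts $(j,n)$ iff $j$ is odd. Take copies of $S^0_M$ and $S^0_{M'}$ with disjoint symbols, and call their distinguished symbols $f$ and $h$. Let $P$ be the product of the two integers given by Lemma 3. The system $S$ consists of these two systems and, for a new symbol $g$ and every $x$ coprime to $P$, the *chain equation*

$$g(x)=3\,g(5x)+1+f(x)+h(Px+Pc+1).$$

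Both $f(x)$ and $h(Px+Pc+1)$ are input cells. The second is accepted iff $v_2(Px+Pc+1)$ is odd.

(1) Choose $j_0$ such that $R_j$ is infinite for all $j\geq j_0$. Since $P$ is odd, we can choose $c$ with $2^{j_0}\mid Pc+1$. Call $x$ *loose* if one of the two input cells in its chain equation is not accepted.

We claim that for every $x$ coprime to $P$, some $5^nx$ with $n\geq0$ is loose. Let $j=v_2(x)$. If $R_j$ is infinite, then $f(5^nx)$ is not accepted for some $n$. Otherwise $j$ is even and $j<j_0$. Then $v_2(Px+Pc+1)=j$, so $x$ itself is loose. Let $d(x)$ be the least $n$ such that $5^nx$ is loose.

Arrange the equations in four consecutive groups, breaking ties by a fixed enumeration:

- the early parts of the two machine systems,
- the chain equations of the non-loose $x$, by increasing $d(x)$, with pivot $g(x)$,
- the chain equations of the loose $x$, with pivot $f(x)$ if this cell is not accepted and $h(Px+Pc+1)$ otherwise,
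- the late parts of the two machine systems.

We check that no pivot occurs in an earlier equation. For the first group, this is Lemma 3.

In the second group, the only other equation that can contain $g(x)$ is the chain equation of $x/5$. If $x/5$ is an integer, then it is loose or has $d(x/5)=d(x)+1$. In both cases its equation comes later.

A pivot of the third group occurs in only one chain equation. It is not accepted, so it does not occur in an early part.

A pivot of the fourth group is not an input cell, so it occurs in no chain equation, and Lemma 3 covers the machine equations.

If $M$ is always halting, acceptance is decidable, and all pivots are computable.

(2) Suppose that $S$ has a solution. Since $P>1$, we have $Pc+1\neq0$. Write $Pc+1=2^lb$ with $b$ odd. We choose $x_0$ as follows and put $x_n=5^nx_0$.

- If $l$ is odd, let $x_0=2^{l+1}$. Then $v_2(Px_n+Pc+1)=l$ for all $n$.
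- If $l$ is even, let $x_0=\varepsilon2^l$, where $\varepsilon=\pm1$ satisfies $\varepsilon P\equiv b\pmod4$. Then $\varepsilon P5^n+b\equiv2b\equiv2\pmod4$, so $v_2(Px_n+Pc+1)=l+1$ for all $n$.

In both cases this exponent is odd, so $h(Px_n+Pc+1)=0$ for all $n$. Also, $j=v_2(x_n)$ is even and independent of $n$, and $v_5(x_n)=n$. Since $R_j$ is finite, there is $n_0$ with $f(x_n)=0$ for all $n\geq n_0$. For these $n$, the chain equation gives

$$2g(x_n)+1=3\,\bigl(2g(x_{n+1})+1\bigr).$$

So the odd integer $2g(x_{n_0})+1$ is divisible by every power of $3$, a contradiction. ∎

**Theorem 3 (Lower Bounds).** Let $\mathcal K\in\{\mathcal K_1,\mathcal K_2,\mathcal K_3\}$. For every $\Sigma^0_4$ set $Z\subseteq\mathbb N$ there is a computable map $e\mapsto\phi_e\in\mathcal K$ such that

$$e\in Z\;\Rightarrow\;\phi_e\in\mathrm{CERT},\qquad e\notin Z\;\Rightarrow\;\phi_e\text{ is unsatisfiable}.$$

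The same holds for every $\Sigma^0_3$ set with $\mathrm{EFF}$ in place of $\mathrm{CERT}$. In particular, $\mathrm{CERT}$ is $\Sigma^0_4$-complete and $\mathrm{EFF}$ is $\Sigma^0_3$-complete, also when restricted to $\mathcal K$.

*Proof.* Write $e\in Z\Leftrightarrow\exists i\,U(e,i)$ with $U$ in $\Pi^0_3$. The predicate

$$V(e,j)\;:\Leftrightarrow\;j\text{ is odd}\ \vee\ \exists i\leq j.\,U(e,i)$$

is again $\Pi^0_3$. By (F1) and (F2), we can compute from $e$ a machine $M_e$ for which $R_j$ is infinite iff $V(e,j)$ holds. If $e\in Z$, then $V(e,j)$ holds for all odd $j$ and all large $j$. If $e\notin Z$, it fails for all even $j$. Applying Lemma 4 and then Lemma 2 yields $\phi_e$.

If $Z$ is $\Sigma^0_3$, we can take $U$, and hence $V$, in $\Pi^0_2$. Write $V(e,j)\Leftrightarrow\forall a\,\exists b\,\theta(e,j,a,b)$ with $\theta$ primitive recursive, and let

$$\lambda_{e,j}(n)=\max\{\ell\leq n\mid\forall a<\ell\ \exists b\leq n.\ \theta(e,j,a,b)\}.$$

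This function is primitive recursive and non-decreasing in $n$. It is unbounded iff $V(e,j)$ holds. By (F3), we can compute an always halting machine $M_e$ that accepts $(j,n)$ iff $\lambda_{e,j}(n+1)=\lambda_{e,j}(n)$. Again $R_j$ is infinite iff $V(e,j)$ holds, and now Lemmas 4 and 2 give an effective certificate when $e\in Z$.

Completeness follows with Theorem 2. ∎

The bound on models in Theorem 2 is also attained.

**Theorem 4 (Non-computable Models).** Each of $\mathcal K_1,\mathcal K_2,\mathcal K_3$ contains a formula that has a certificate and all of whose models compute $\emptyset'$.

*Proof.* Let $M$ accept $(j,n)$ iff $n\in\emptyset'$, and apply Lemma 2 to $S^1_M$. By Lemma 3(2), the resulting formula has a certificate. Every model computes a solution of $S^1_M$. By Lemma 3(1), in any solution we have $n\in\emptyset'$ iff $M$ accepts $(0,n)$ within $|f(5^n)|$ steps. ∎

## 7 Consequences for Algorithms

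The negative instances of Theorem 3 are unsatisfiable. The theorem therefore applies to any sound method, whatever kind of argument it uses.

**Corollary 1 (Sound Extensions).** Let $\mathcal K\in\{\mathcal K_1,\mathcal K_2,\mathcal K_3\}$ and let $\mathcal A\subseteq\mathrm{SAT}$. If $\mathcal A$ contains $\mathrm{CERT}\cap\mathcal K$, then it is $\Sigma^0_4$-hard. If it contains $\mathrm{EFF}\cap\mathcal K$, then it is $\Sigma^0_3$-hard.

*Proof.* In Theorem 3, we have $e\in Z$ iff $\phi_e\in\mathcal A$. ∎

A procedure with oracle $\emptyset^{(n)}$ answers "satisfiable" on a $\Sigma^0_{n+1}$ set of inputs. So every sound procedure misses some formula with an effective certificate, even if it can query the halting problem. Covering all certified formulas is impossible with oracle $\emptyset''$ and, by Theorem 2, possible with $\emptyset'''$.

**Corollary 2 (Strict Hierarchy).** Within each of $\mathcal K_1,\mathcal K_2,\mathcal K_3$, we have $\mathrm{DEF}\subsetneq\mathrm{EFF}\subsetneq\mathrm{CERT}$.

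*Proof.* The three sets are c.e., $\Sigma^0_3$-complete and $\Sigma^0_4$-complete, respectively. ∎

In particular, some quantified conjunction of linear equations has an effective certificate, yet no choice of LIA-definable order and regions lets the algorithm of [2] certify it.

## 8 Conclusion

Over linear integer arithmetic, existence of an inductive satisfiability certificate is $\Sigma^0_4$-complete, and existence of an effective one is $\Sigma^0_3$-complete. No sound extension of the method has lower complexity. A certificate guarantees a model computable from the halting problem, and this cannot be improved. Completeness results for certificate search must therefore restrict either the formulas or the form of the certificates.

Our constructions leave two small cases open. The first is one quantified variable with only two distinct coefficients, such as $1$ and $2$. The second is one quantified variable with arbitrary coefficients, where the variable occurs only inside arguments.

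## References

1. Ratschan, S., Nugraha, A., Janota, M., Dančo, M.: Inductive satisfiability certification for universal quantifiers and uninterpreted function symbols. arXiv:2602.16335, version of February 2026
2. Dančo, M., Janota, M., Nugraha, A., Ratschan, S.: Revised version of [1]. arXiv:2602.16335
3. Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. 17(6), 525–532 (1973)
4. Bergsträßer, P., Ganardi, M., Lin, A.W., Zetzsche, G.: Ramsey quantifiers in linear arithmetics. POPL 2024. arXiv:2311.04031
5. Conway, J.H.: Unpredictable iterations. In: Proc. 1972 Number Theory Conference, Boulder, pp. 49–52 (1972)
6. Downey, P.J.: Undecidability of Presburger arithmetic with a single monadic predicate letter. Technical report, Harvard University (1972)
7. Erdős, P., Hajnal, A.: On chromatic number of graphs and set-systems. Acta Math. Acad. Sci. Hungar. 17, 61–99 (1966)
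8. Fuchs, L.: Infinite Abelian Groups, Vol. I. Academic Press (1970)
9. Halpern, J.Y.: Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. J. Symb. Log. 56(2), 637–642 (1991)
10. Horbach, M., Voigt, M., Weidenbach, C.: The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212 (2017)
11. Jura, M.: Reverse mathematics and the coloring number of graphs. Notre Dame J. Formal Logic 57(1), 27–44 (2016)
12. Karp, R.M., Miller, R.E., Winograd, S.: The organization of computations for uniform recurrence equations. J. ACM 14, 563–590 (1967)
13. Kurtz, S.A., Simon, J.: The undecidability of the generalized Collatz problem. In: TAMC 2007, LNCS 4484, pp. 542–553 (2007)
14. Meyer, A.R., Ritchie, D.M.: The complexity of loop programs. In: Proc. 22nd ACM National Conference, pp. 465–469 (1967)
15. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
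16. Riggs, K.: The decomposability problem for torsion-free abelian groups is analytic complete. arXiv:1311.1865 (2013)
17. Saouter, Y., Quinton, P.: Computability of recurrence equations. Theor. Comput. Sci. 116(2), 317–337 (1993)
18. Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer (1987)

## A Appendix

### Proof of Lemma 2

Each instance of the formula will handle at most one equation of the system. Care is needed because $\Gamma_z$ also contains the cells of terms that play no role at $z$, and these cells must not block a pivot.

**Preparation.** If $S$ uses the symbols $f_0,\dots,f_{r-1}$, replace each term $f_j(w)$ by $f(2(rw+j))$. This renames cells injectively, so solutions and elimination orders transfer computably. We may thus assume that there is one symbol $f$ and that all $a_t,b_t,d_t$ are even. In particular, every pivot has an even argument.

Number the term occurrences of the whole system as $t=1,\dots,T$. Choose a prime $m$ greater than $4Ts$ and greater than every $|a_t|$. In all three cases, the base assigns to $c$ the value for which the elimination order exists.

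**The class $\mathcal K_1$.** For $i<s$, put

$$L_i(x)=\sum_{t\in E_i}\alpha_t\,f\bigl(a_t(x-i)+m(b_t+d_tc)\bigr)-\beta_i,$$

and put $L_i(x)=0$ for $s\leq i<m$. Let

$$Q\;=\;\bigvee_{0\leq i<m}\bigl(x=m\,f(2x+1)+i\ \wedge\ L_i(x)=0\bigr).$$

At $x=mn+i$ with $i<s$, only the $i$-th disjunct can hold. There, $L_i(x)=0$ is the equation $E_i(n)$ with each cell $f(\ell)$ renamed to $f(m\ell)$. So in any model, $\ell\mapsto f(m\ell)$ solves $S$.

For the certificate, order the instances $mn+i$ with $i<s$ like the equations $E_i(n)$, and place the remaining instances after them in any well-order. Let $X_x$ contain $f(2x+1)$. If $x=mn+i$ with $i<s$ and $E_i(n)$ has pivot $f(\ell)$, add $f(m\ell)$. This set is sufficient: give $f(2x+1)$ the value $\lfloor x/m\rfloor$ and solve for the pivot, if there is one.

The cell $f(2x+1)$ occurs in no other instance, because all arguments in the $L_i$ are even. If $x'\not\equiv i'\pmod m$, then no argument in $L_{i'}(x')$ is divisible by $m$, since $m$ is prime and $0<|a_t|<m$. Hence, for even $\ell$, the cell $f(m\ell)$ occurs only in instances $mn'+i'$ with $i'<s$ such that $E_{i'}(n')$ contains $f(\ell)$. A renamed pivot therefore occurs in no earlier instance.

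**The class $\mathcal K_2$.** Put $\sigma_i=3T(i+1)$ for $i<s$. Let $Q$ be the conjunction of the implications

$$my=a_t(x-t)+m(b_t+d_tc)\ \Rightarrow\ g(x)=f(y)\qquad(1\leq t\leq T),$$

$$my=2(x-\sigma_i)+m\ \Rightarrow\ \sum_{t\in E_i}\alpha_t\,g(x-\sigma_i+t)=\beta_i\qquad(0\leq i<s).$$

The premise for $t$ holds exactly at the *copy instances* $(mn+t,\;a_tn+b_t+d_tc)$ with $n\in\mathbb Z$. The premise for $i$ holds exactly at the *main instances* $(mn+\sigma_i,\;2n+1)$. Call these instances *active*. The numbers $t$ and $\sigma_i$ are pairwise distinct modulo $m$, so exactly one premise holds at each active instance. In a model, $g(mn+t)$ equals the $f$-value in the $t$-th term at $n$. The main instances then say that $f$ solves $S$.

Next we determine which active instances share cells. An active instance $(x,y)$ has $x\equiv\rho\pmod m$, where $\rho$ is some $t$ or some $\sigma_i$. It contains the cells $g(x+\eta)$, where $\eta=0$ or $\eta=t-\sigma_i$ with $t\in E_i$. We have $-3Ts<\rho+\eta\leq3Ts$ and $m>4Ts$. So $\rho+\eta$ is congruent to an element of $[1,T]$ only if it lies in $[1,T]$. By the choice of the $\sigma_i$, this happens only for

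$$(\rho,\eta)=(t,0)\qquad\text{or}\qquad(\rho,\eta)=(\sigma_i,\,t-\sigma_i)\text{ with }t\in E_i.$$

Thus, among active instances, $g(mn+t)$ occurs only in the copy instance for $t,n$ and in the main instance for $i,n$, where $t\in E_i$. Main instances have odd $y$. So among active instances, a cell $f(\ell)$ with $\ell$ even occurs only in copy instances of terms that denote it.

Now replace each equation $E_i(n)$ of the elimination order by a finite block of instances. If $t^*$ is the term denoting its pivot, the block consists of

- the copy instances for $t,n$ with $t\in E_i\setminus\{t^*\}$, each with $X=\{g(mn+t)\}$,
- then the main instance for $i,n$, with $X=\{g(mn+t^*)\}$,
- then the copy instance for $t^*,n$, with $X$ consisting of the pivot.

Place all inactive instances last, in any well-order, with $X=\emptyset$. All these sets are sufficient, where for the main instance we use $\alpha_{t^*}=\pm1$. The disjointness condition follows from the description of shared cells above.

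**The class $\mathcal K_3$.** Let $f$ now be binary. For $i<s$, let $L_i(x,y)$ be $L_i(x)$ with $y$ added as the second argument of every application of $f$. Abbreviate $u_i(x,y)=f(2(sx+i)+1,\,y)$. Distinct triples $(i,x,y)$ give distinct cells, and these cells occur in no $L_{i'}$, since their first argument is odd. Let

$$Q\;=\;\bigwedge_{i<s}\bigl(L_i(x,y)=u_i(x,y)\ \wedge\ u_i(mx+i,\,3y+1)=0\bigr).$$

In a model, the instances with $y=0$ give $u_i(mn+i,1)=0$, and hence $L_i(mn+i,1)=0$, for all $n$. So $\ell\mapsto f(m\ell,1)$ solves $S$.

Order the instances lexicographically. First compare $y$, in a well-order of $\mathbb Z$ along which $|2y+1|$ is non-decreasing. Then compare $x$, in the order used for $\mathcal K_1$.

Call $i<s$ *exceptional* at $(x,y)$ if $x=mn+i$ and $y=3y'+1$ for some integers $n,y'$. At most one $i$ is exceptional at each instance. Let $X_{(x,y)}$ consist of

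- the cells $u_i(mx+i,\,3y+1)$ for all $i<s$,
- the cell $f(m\ell,y)$, if some $i$ is exceptional and $f(\ell)$ is the pivot of $E_i(n)$,
- the cells $u_i(x,y)$ for all non-exceptional $i$.

This set is sufficient. Set the cells of the first kind to zero, then solve the exceptional equation $L_i=u_i$ for $f(m\ell,y)$, and finally set each remaining $u_i(x,y)$ to $L_i(x,y)$.

If $i$ is not exceptional at $(x,y)$, then $u_i(x,y)$ occurs only in the instance $(x,y)$. If $i$ is exceptional, this cell occurs in exactly one other instance, its owner $(n,y')$. That instance is earlier, because $|2y+1|=3|2y'+1|$ and $2y'+1\neq0$. Finally, a cell $f(m\ell,y)$ with $\ell$ even occurs only in instances with second coordinate $y$. Among these, the argument for $\mathcal K_1$ applies. This proves the disjointness condition.

**Effectiveness.** In all three cases, $X_z$ is computable from the pivot map. Since every $a_t$ is non-zero, each cell occurs in a finite, computable set of instances, where for $\mathcal K_2$ we count only active instances. The owner of a cell is found by inspecting this set. Hence the certificates are effective if the pivots are computable. ∎
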